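\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CK}{\mathcal{C}_K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}

\title{On the Universality of Robust Cross Domain Alignment\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust versions of the Gromov-Wasserstein (GW) distance replace the squared distortion by a Tukey, Huber or truncated loss. Little is known about what such objectives compute or what their optimal plans look like. We address both questions in high dimensions for laws with a bounded Poincar\'e constant, a class that contains all isotropic log-concave laws. The main result is a central limit theorem for \emph{every} coupling. After the coupling is cut into a number of pieces that does not depend on the dimension, the inner products in the two domains are nearly jointly Gaussian. Three consequences follow. First, the robust inner product objectives are asymptotically explicit functions of the quadratic one, with the same optimal plans. Second, a coupling that preserves any fixed fraction $\eta$ of the distances up to $\tau$ follows an orthogonal map on mass $\eta/2$ with relative error $15\tau/\eta$, which is optimal up to constants. Third, for isotropic laws and any contamination level below one in one domain, Tukey's inner product plan aligns nearly all inliers within a constant factor of the best clean accuracy plus the threshold.
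\end{abstract}

\section{Introduction}
Two datasets recorded in unrelated coordinates can only be compared through their internal geometry. The Gromov-Wasserstein distance \citep{memoli} does so by searching for a coupling $\pi$ of two laws $\mu,\nu$ under which independent pairs $(x,y),(x',y')\sim\pi$ have small distortion. A few outliers can dominate an $L^p$ distortion. For this reason \citet{cbd} proposed objectives of the form
\[
\inf_{\pi\in\Pi(\mu,\nu)}\iint \ell\big(|x-x'|-|y-y'|\big)\,d\pi(x,y)\,d\pi(x',y'),
\]
where $\ell$ is Tukey's or Huber's loss. They also introduced a locally robust variant, which truncates the distances or inner products themselves. Their guarantees for these objectives mainly bound the robust value from above.

Two basic questions remain. The first is what the robust objectives measure on clean data. The second is whether their optimal plans still align the inliers under contamination. The difficulty is the same in both. A squared loss depends on a coupling through finitely many moments, whereas a robust loss depends on the whole law of the distortion. Tukey's loss, in particular, may favor a plan that preserves a few percent of the distances and destroys the rest. One must therefore understand the law of the distortion under an arbitrary coupling.

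We show that in high dimensions this law has a universal form. Concentration is assumed for each marginal separately, and nothing is assumed about the coupling. Thus $y$ may be any measurable or random function of $x$, and the joint vector $(x,y)$ need not satisfy a Poincar\'e inequality.

\textbf{Contributions: } Our results are the following.
\begin{itemize}
\item Every coupling splits into boundedly many cells between which $(\ip{x}{x'},\ip{y}{y'})/\sqrt d$ is nearly a bivariate Gaussian (Theorem \ref{main}). This also holds for all matchings between sample clouds of polynomial size.
\item The Tukey, Huber, $L^p$ and locally robust inner product objectives are asymptotically Gaussian integrals that depend on the alignment only through the quadratic value. Their asymptotically optimal plans coincide. For Euclidean distances and convex losses, the only further ingredient is a one-dimensional transport between the norms (Theorem \ref{value}).
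\item Preserving any fixed fraction of the distances forces a rigid part, with absolute constants and optimal dependence on that fraction (Theorem \ref{inverse}).
\item Let the clean laws be isotropic, and contaminate one of them at any level $\epsilon<1$. Then Tukey's optimal plan aligns nearly all inliers in the inner product version. In the distance version it aligns a positive fraction of them when the clean laws are isometric (Theorem \ref{contam}).
\end{itemize}

\section{Related Work}
Most robust GW formulations relax the marginal constraints \citep{chapel,sejourne,kong}. \citet{gong} prove that partial GW is a minimax optimal estimator of the quadratic GW value under contamination, at the population level. They explicitly leave the robustness of the plan aside. \citet{hur} give recovery guarantees for a different procedure, distance profile matching, on separated mixtures. The losses studied here, and the contamination model of Section \ref{sec:plans}, are those of \citet{cbd}.

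Exact descriptions of GW usually come from expanding a square. This gives the duality of \citet{zhang}, its extension to costs of negative type \citep{houry}, and closed forms for Gaussians and spheres \citep{delon,arya}. The expansion is unavailable for Tukey's and Huber's losses. On the geometric side, a map that preserves almost all distances exactly is an isometry \citep{zaliaduonis}, and dense planar frameworks have rigid parts \citep{raz}. Theorem \ref{inverse} is an approximate, high-dimensional statement of this kind.

Gaussian behavior of typical projections is classical \citep{diaconis,klartag}. The closest result to Theorem \ref{main} is that of \citet{jiang}, who relate the normality of a single inner product $\ip{x}{x'}$ of log-concave vectors to the Kannan-Lov\'asz-Simonovits conjecture. Such results describe each domain separately. Alignment depends on the joint law across the two domains, which they do not address.

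Our proof borrows several tools. These are Appell polynomials \citep{avram}, moment bounds through expected derivatives \citep{adamczak}, matrix Poincar\'e inequalities \citep{aoun,huang}, and regularity lemmas \citep{frieze,lovasz}. Deducing independence from small tensor contractions is familiar on Wiener space \citep{nourdin}. The new step is Lemma \ref{barrier}, which applies to arbitrary measurable functions.

\textbf{Notations: } We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\op}$ for the operator norm. $W_p$ is the Wasserstein distance and $G$ is a standard normal variable independent of everything else. The set of couplings is $\Pi(\mu,\nu)$. A \emph{sub-coupling} is a non-negative measure whose marginals are at most $\mu$ and $\nu$. We write $z=(x,y)$ and $z'=(x',y')$. A law is isotropic if it is centered with identity covariance. Finally, $a\wedge b$ and $a\vee b$ denote the minimum and the maximum.

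\section{Preliminaries}
Both laws live on $\R^d$. A domain of lower dimension can be padded with zeros.

\textbf{Robust GW objectives: } For a pair $z,z'$ put
\[
\xi=\frac{\ip{x}{x'}}{\sqrt d},\qquad \zeta=\frac{\ip{y}{y'}}{\sqrt d},\qquad D_I=\xi-\zeta,\qquad D_E=|x-x'|-|y-y'|.
\]
For standard Gaussian data all four quantities are of order one. Tukey's loss is $\mathcal T_p(t)=(|t|\wedge\tau)^p$, with $p\ge1$. Huber's loss $\mathcal H(t)$ equals $t^2/2\tau$ for $|t|\le\tau$ and $|t|-\tau/2$ otherwise. The locally robust inner product loss is $|\xi\wedge\lambda-\zeta\wedge\lambda|^2$. Each objective integrates a loss against $\pi\otimes\pi$. We omit outer roots and constant factors.

\textbf{Regular laws: } For $K\ge1$, let $\CK$ be the class of centered laws satisfying $\mathrm{Var}(f)\le K\,\E|\nabla f|^2$ for all locally Lipschitz $f$. Their covariances are at most $KI$, and their one-dimensional marginals have exponential tails with constants depending only on $K$ \citep{gromov}. Every isotropic log-concave law belongs to $\CK$ for a universal $K$ \citep{bizeul,bala}. This last fact supplies examples and is not used in the proofs.

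\begin{definition}[Regular law]
A law $\mu$ on $\R^d$ is \emph{$(K,m)$-regular} if its mixed moments of degree at most $m$ differ by at most $d^{-m}$ from those of some \emph{reference law} $\bar\mu\in\CK$.
\end{definition}

A member of $\CK$ is its own reference law. By Chebyshev's inequality and a union bound, the empirical measure of at least $d^{4m}$ independent draws from $\bar\mu\in\CK$ is $(K,m)$-regular with probability $1-O_{K,m}(d^{-m})$.

Throughout, $X\sim\bar\mu$ and $Y\sim\bar\nu$ are independent of each other and of everything else. Their covariances are $\Sigma_X,\Sigma_Y$. Set
\[
s_X^2=\frac{|\Sigma_X|^2}{d},\qquad s_Y^2=\frac{|\Sigma_Y|^2}{d},\qquad
\Gamma(\rho)=\begin{pmatrix}s_X^2&\rho\\ \rho&s_Y^2\end{pmatrix},\qquad M(\pi)=\int yx^T d\pi .
\]
Note that $\iint\xi\zeta\,d\pi\,d\pi'=\ip{M(\pi)}{M(\pi')}/d$. For $\mu,\nu\in\CK$, the quadratic inner product GW value is therefore
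\begin{equation}\label{igw}
\Delta^2:=\min_{\pi\in\Pi(\mu,\nu)}\iint D_I^2\,d\pi\,d\pi=s_X^2+s_Y^2-2\rho_*,\qquad \rho_*:=\max_{\pi\in\Pi(\mu,\nu)}\frac{|M(\pi)|^2}{d}.
\end{equation}

\textbf{Polynomials: } For a polynomial $F$ on $\R^d$ with values in any Euclidean space, let $[F]=\sum_{j\ge0}|\E\nabla^jF(X)|$. The \emph{Appell polynomials} of $\bar\mu$ are the symmetric tensors $A_p(x)$ defined, for small $\theta$, by
\begin{equation}\label{appell}
\sum_{p\ge0}\frac{\ip{A_p(x)}{\theta^{\otimes p}}}{p!}=\frac{e^{\ip{\theta}{x}}}{\E e^{\ip{\theta}{X}}}.
\end{equation}
The leading term of $A_p$ is $x^{\otimes p}$, and $\E\nabla^jA_p(X)=0$ for $j<p$. Write $TA_p$ for the contraction of $A_p$ with the last $p$ indices of a tensor $T$. Then $[TA_p]\le p!\,|T|$.

Suppose that $T\in E_1\otimes E_2\otimes(\R^d)^{\otimes p}$ is symmetric in its last $p$ indices. For $0\le j\le p$, its $j$th \emph{flattening} is the matrix with rows indexed by $E_1\otimes(\R^d)^{\otimes j}$ and columns by $E_2\otimes(\R^d)^{\otimes(p-j)}$. The next lemma is proved in Appendix \ref{app}.

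\begin{lemma}[Moments]\label{moments}
Fix $p,r$, and let $\mu$ be $(K,m)$-regular with $m$ large in terms of $p,r$. The following bounds hold with $C=C(K,p,r)$.
\begin{enumerate}[(i)]
\item Polynomials of degree at most $p$ satisfy $\|F\|_{L^r(\mu)}\le C[F]$ and $[F_1\otimes F_2]\le C[F_1][F_2]$.
\item Let $T$ be as above with $|T|\le1$, and suppose all its flattenings have operator norm at most $\beta$. Viewing $TA_p(x)$ as an $E_1\times E_2$ matrix, we have $\int\|TA_p\|_{\op}^4\,d\mu\le C(\beta^2+1/d)$.
\end{enumerate}
\end{lemma}

In particular, for matrices $N$ of the appropriate size,
\begin{equation}\label{quad}
\|Nx\|_{L^r(\mu)}\le C|N|,\qquad \|x^TNx-\ip{N}{\Sigma_X}\|_{L^r(\mu)}\le C|N|.
\end{equation}
Hence $\xi$ and $\zeta$ have bounded moments, and $|x|\vee|y|\le2\sqrt{Kd}$ outside a set of mass $O(1/d)$.

\textbf{Limits: } The theorems are uniform statements for large $d$. If one of them failed, there would be a sequence of counterexamples indexed by $n$, with $d\to\infty$, $m\to\infty$ and $K$ fixed. All remaining lemmas and proofs concern such sequences, with $n$ suppressed. Limits are taken along a fixed free ultrafilter, so bounded sequences of numbers and tight sequences of laws converge. ``Bounded'' means bounded in $n$.

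\section{Universality of Robust Gromov-Wasserstein}
We first describe the joint law of $(\xi,\zeta)$ under an arbitrary coupling (Section \ref{sec:clt}). Optimizing over couplings then gives the robust values (Section \ref{sec:values}). Finally, we use the description to recover orthogonal maps from plans (Section \ref{sec:plans}).

Consider a sub-coupling $\pi$ and a finite partition $\{Z_i\}$ of $\R^d\times\R^d$. Null cells are ignored. Write
\[
w_i=\pi(Z_i),\qquad \pi_i=\pi|_{Z_i}/w_i,\qquad M_i=M(\pi_i),\qquad \rho_{ij}=\ip{M_i}{M_j}/d .
\]
Let $\law_{ij}$ denote laws under $\pi_i\otimes\pi_j$, and let $\Gamma_{ij}$ be the second moment matrix of $\law_{ij}(\xi,\zeta)$.

\subsection{Gaussian Structure of Arbitrary Couplings}\label{sec:clt}

\begin{theorem}[Central limit theorem for couplings]\label{main}
For all $K\ge1$, $\delta>0$ and $k\in\mathbb N$ there is an integer $m$ with the following property. Let $d\ge m$, let $\mu,\nu$ be $(K,m)$-regular laws on $\R^d$, and let $\pi$ be any sub-coupling. Then every Borel partition with at most $k$ cells has a refinement with at most $m$ cells such that
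\[
\sum_{i,j}w_iw_j\,W_1\big(\law_{ij}(\xi,\zeta),\,\N(0,\Gamma_{ij})\big)\le\delta,\qquad
\sum_{i,j}w_iw_j\,|\Gamma_{ij}-\Gamma(\rho_{ij})|\le\delta .
\]
\end{theorem}

\begin{remark}[Scope]
A partition is necessary. If $x$ is standard Gaussian and $y=\pm x$ according to whether $|x|$ exceeds its median, then $\zeta=\pm\xi$, with each sign occurring half of the time. For sample clouds, regularity is a property of each cloud alone. The two clouds may therefore be dependent, and $\pi$ may be chosen after seeing them.
\end{remark}

The proof writes $y=Lx+\sqrt d\,r$ on each cell, where $r$ has almost no correlation with linear functions of $x$. Then
\begin{equation}\label{split}
s\xi+t\zeta=\Big\langle x,\frac{sx'+tL^Ty'}{\sqrt d}\Big\rangle+t\ip{r}{y'} .
\end{equation}
The first term is a projection of $x$, and the second is a projection of $y'$. The main task is to show that they are independent, although each direction may be a function of the vector projected in the other term.

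Let $P$ be a measure of mass at most one, and let $a,b$ be $\R^d$-valued functions on its space. Assume that $a_\#P\le\mu$ and that $\sup|b|$ is bounded. Define
\[
\omega_{p,q}(b\,|\,a)=\sup\Big\{\int\big|\ip{F(a)}{b^{\otimes q}}\big|\,dP:\ F:\R^d\to(\R^d)^{\otimes q},\ \deg F\le p,\ [F]\le1\Big\}.
\]
We call $b$ \emph{diffuse} if $\omega_{0,1}\to0$, a condition that does not involve $a$. We call it \emph{unpredictable from $a$} if $\omega_{1,1}\to0$. The same definitions apply with $\nu$ in place of $\mu$.

\begin{lemma}[Degree barrier]\label{barrier}
Let $q\ge1$.
\begin{enumerate}[(i)]
\item If $b$ is diffuse, then $\omega_{p,q}\to0$ for all $p<q$.
\item If $b$ is unpredictable from $a$, then $\omega_{p,q}\to0$ for all $p\le q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $p+q$. For $q=1$ the claim is the hypothesis, so let $q\ge2$. Put $E_1=\R^d$ and $E_2=(\R^d)^{\otimes(q-1)}$.

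\emph{Step 1 (Products).} Let $F_1,F_2$ take values in $E_1,E_2$ and have degrees at most $j$ and $p-j$. Suppose $[F_1],[F_2]\le p!$. Then
\[
\ip{F_1(a)\otimes F_2(a)}{b^{\otimes q}}=\ip{F_1(a)}{b}\,\ip{F_2(a)}{b^{\otimes(q-1)}} .
\]
In case (i), either $j=0$ or $p-j<q-1$. In case (ii), either $j\le1$ or $p-j\le q-1$. By the induction hypothesis, one of the two factors tends to zero in $L^1(P)$. Both are bounded in $L^4(P)$ by Lemma \ref{moments}. By interpolation and Cauchy-Schwarz, the product tends to zero in $L^1(P)$, uniformly in $F_1,F_2$.

\emph{Step 2 (Removing products).} Let $\deg F\le p$ and $[F]\le1$. Put $T=\nabla^pF$, so that $|T|\le1$, and fix $\beta\in(0,1)$. Suppose the $j$th flattening of $T$ has a singular value above $\beta$, with unit singular vectors $T_1,T_2$. Let $\mathrm{Sym}$ denote symmetrization in the $p$ derivative indices. It is an orthogonal projection that fixes $T$, so
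\[
|T-\beta\,\mathrm{Sym}(T_1\otimes T_2)|^2\le|T|^2-\beta^2 .
\]
After at most $\beta^{-2}$ such subtractions we reach a tensor $T_0$ with $|T_0|\le1$ whose flattenings all have operator norm at most $\beta$. Comparing leading terms gives
\[
p!\,F=\beta\sum (T_1A_j)\otimes(T_2A_{p-j})+T_0A_p+F' .
\]
Here the sum runs over the subtractions, and $\deg F'<p$, with $F'=0$ if $p=0$. By Lemma \ref{moments}(i), $[F']\le C(K,p,\beta)$.

\emph{Step 3 (Conclusion).} The sum contributes $o(1)$ by Step 1, and $F'$ contributes $o(1)$ by induction. Moreover,
\[
|\ip{T_0A_p(a)}{b^{\otimes q}}|\le\|T_0A_p(a)\|_{\op}\,|b|^q .
\]
Lemma \ref{moments}(ii) now gives $\lim\omega_{p,q}\le C\sqrt\beta$, with $C$ independent of $\beta$. Let $\beta\to0$.
\end{proof}

The two ranges in Lemma \ref{barrier} become complementary when $p$ and $q$ are exchanged in one of them. This is the source of independence.

\begin{lemma}[Decoupling]\label{decouple}
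Let $(a,b)$ and $(a',b')$ be defined under measures $P$ and $P'$, with $a_\#P\le\mu$ and $b'_\#P'\le\nu$. Suppose that $b$ is bounded and unpredictable from $a$, and that $a'$ is bounded and diffuse. Then for every bounded continuous $\varphi$,
\[
\iint\Big[\varphi\big(\ip{a}{a'},\ip{b}{b'}\big)-\E\,\varphi\big(\ip{X}{a'},\ip{b}{Y}\big)\Big]dP\,dP'\to0 .
\]
\end{lemma}

\begin{proof}
The second pair has uniformly exponential tails, so it suffices to compare mixed moments. By (\ref{appell}),
\[
\ip{a}{a'}^p=\sum_{j\le p}\binom pj\,\E\big[\ip{X}{a'}^{p-j}\big]\,\ip{A_j(a)}{a'^{\otimes j}} .
\]
Expand $\ip{b}{b'}^q$ in the same way, using the Appell polynomials $B_k$ of $\bar\nu$. In the product, the term $j=k=0$ gives the moment of the second pair. Every other term has an integral of the form $\ip{T}{T'}$, where
\[
T=\int u\,A_j(a)\otimes b^{\otimes k}\,dP,\qquad T'=\int u'\,a'^{\otimes j}\otimes B_k(b')\,dP'
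\]
and $u,u'$ are bounded scalar functions. By duality,
\[
|T|=\sup_{|S|\le1}\int u\,\ip{SA_j(a)}{b^{\otimes k}}\,dP\le C\omega_{j,k}(b\,|\,a).
\]
Likewise $|T'|\le C\omega_{k,j}(a'\,|\,b')$. Both norms are bounded by Lemma \ref{moments}. If $j\le k$, then $k\ge1$ and $|T|\to0$ by Lemma \ref{barrier}(ii). If $j>k$, then $|T'|\to0$ by Lemma \ref{barrier}(i).
\end{proof}

The same barrier shows that the projections in (\ref{split}) are Gaussian.

\begin{lemma}[Gaussian projections]\label{proj}
Let $\pi$ be a sub-coupling supported on $\{|x|\vee|y|\le2\sqrt{Kd}\}$. Let $\theta(z)=(L_1x+L_2y)/\sqrt d$, where $\|L_1\|_{\op}$ and $\|L_2\|_{\op}$ are bounded. Then $\theta$ is diffuse. If $V$ has a law in $\CK$ with covariance $\Sigma$, then
\[
\int W_1\Big(\law\ip{V}{\theta(z)},\ \N\big(0,\theta(z)^T\Sigma\,\theta(z)\big)\Big)\,d\pi(z)\to0 .
\]
\end{lemma}

\begin{proof}
By (\ref{quad}), $\int\ip{\theta}{u}^2d\pi\le C|u|^2/d$, so $\theta$ is diffuse. Let $A_j$ now be the Appell polynomials of $V$. Differentiating the cumulant generating function shows that the cumulant of order $j+1$ of $\ip{V}{\theta}$ is
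\[
\kappa_{j+1}(\theta)=\E\big[\ip{V}{\theta}\ip{A_j(V)}{\theta^{\otimes j}}\big]=\ip{F_1(x)}{\theta^{\otimes j}}+\ip{F_2(y)}{\theta^{\otimes j}},
\]
where $F_i(u)=\E[\ip{V}{L_iu}A_j(V)]/\sqrt d$. These maps are linear, and by Lemma \ref{moments},
\[
[F_i]=\sup_{|S|\le1}\E\ip{L_i^TV}{SA_j(V)}/\sqrt d\le C .
\]
For $j\ge2$, Lemma \ref{barrier}(i) with $p=1$ gives $\kappa_{j+1}(\theta)\to0$ in $L^1(\pi)$.

Since $\theta$ is bounded, the laws of $\ip{V}{\theta}$ lie in a $W_1$-compact family of centered laws with uniformly exponential tails. Cumulants are continuous on this family. Hence a member is arbitrarily close to the Gaussian of the same variance once sufficiently many higher cumulants are sufficiently small. The claim follows.
\end{proof}

The last ingredient supplies the decomposition of $y$. It is proved in Appendix \ref{app}.

\begin{lemma}[Piecewise regression]\label{regress}
Let $\pi$ be a sub-coupling and $\delta'>0$. There is a matrix-valued function $L(z)$ with boundedly many values and bounded operator norm, and there is a bounded function $b(z)$ unpredictable from $x$, such that
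\[
\lim\int|r-b|\,d\pi\le\delta',\qquad\text{where } r(z)=\frac{y-L(z)x}{\sqrt d}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Along a sequence, we construct refinements of bounded size for which both sums have limit below $\delta$.

Let $S_i=\int xx^Td\pi_i$. By (\ref{quad}) and duality,
\begin{equation}\label{cov}
|S_i-\Sigma_X|\le C/w_i ,
\end{equation}
and the same holds for $y$. The upper left entry of $\Gamma_{ij}$ is $\ip{S_i}{S_j}/d$, and its off-diagonal entry is $\rho_{ij}$. Since $|\Sigma_X|,|\Sigma_Y|\le K\sqrt d$, each term of the second sum is $O(d^{-1/2})$. That sum therefore tends to zero for any partition of bounded size.

Each distance in the first sum is at most $2(\tr\Gamma_{ij})^{1/2}$. By Cauchy-Schwarz, a set of pairs of total weight $u$ contributes at most $C\sqrt u$. We may thus put the set $\{|x|\vee|y|>2\sqrt{Kd}\}$ into separate cells and ignore it. We may also ignore all cells whose mass tends to zero.

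\emph{Step 1 (The partition).} Take $L,r,b$ from Lemma \ref{regress}, and define
\[
\Xi(z,z')=\Big(\frac{\ip{X}{x'}}{\sqrt d},\ \frac{\ip{X}{L(z)^Ty'}}{\sqrt d}+\ip{r(z)}{Y}\Big).
\]
Let $\Theta(z,z')$ be its covariance given $z,z'$. For each value of $L(z)$, this matrix is a bounded function of $z'$ plus the bounded function $\mathrm{diag}(0,r^T\Sigma_Yr)$ of $z$. Quantizing these functions and $|r|$ gives a refinement of bounded size with three properties. The matrix $L$ is constant on each cell, $|r|$ oscillates by at most $\delta'$ on each cell, and $\Theta$ oscillates by at most $\delta'^2$ on each $Z_i\times Z_j$.

\emph{Step 2 (Decoupling).} We have $\zeta=\ip{x}{L(z)^Ty'}/\sqrt d+\ip{r}{y'}$. Define $\zeta^\circ$ and $\Xi^\circ$ by replacing $r$ with $b$. By (\ref{quad}), each replacement changes the variable by at most $C\delta'$ in $L^1$ in the limit, where $C=C(K)$.

Fix $i,j$ and $s,t\in\R$. On $Z_i\times Z_j$,
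\[
s\xi+t\zeta^\circ=\ip{x}{a'}+t\ip{b}{y'},\qquad a'=(sx'+tL^Ty')/\sqrt d .
\]
The vector $a'$ is bounded, and it is diffuse by Lemma \ref{proj}. Lemma \ref{decouple} and the Cram\'er-Wold theorem show that $\law_{ij}(\xi,\zeta^\circ)$ and $\law_{ij}(\Xi^\circ)$ have the same limit. Second moments are bounded, so the convergence holds in $W_1$.

\emph{Step 3 (Normality).} Given $z,z'$, the combination $\ip{(s,t)}{\Xi}=\ip{X}{a'}+t\ip{r}{Y}$ is a sum of two independent variables. Lemma \ref{proj} applies to both. Hence $\law_{ij}(\Xi)$ has the same limit as the mixture $\iint\N(0,\Theta)\,d\pi_i\,d\pi_j$. Also,
\[
W_1\big(\N(0,\Theta),\N(0,\Theta')\big)\le|\Theta^{1/2}-\Theta'^{1/2}|\le C|\Theta-\Theta'|^{1/2}.
\]
We conclude that there are centered Gaussian laws $g_{ij}$ with
\[
\lim\sum_{i,j}w_iw_j\,W_1\big(\law_{ij}(\xi,\zeta),g_{ij}\big)\le C(K)\,\delta' .
\]

\emph{Step 4 (Identifying the covariances).} Discard the pairs for which this distance exceeds $\sqrt{\delta'}$ or the fourth moment of $\law_{ij}(\xi,\zeta)$ exceeds $R$. Their weight is at most $C(\sqrt{\delta'}+1/R)$. The laws with fourth moment at most $R$ form a $W_1$-compact set on which second moments are continuous. For the remaining pairs, the distance to $\N(0,\Gamma_{ij})$ therefore tends to zero uniformly as $\delta'\to0$. Choose $R$ large and then $\delta'$ small.
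\end{proof}

From now on we drop cells of vanishing mass. Inside proofs, $w_i,\rho_{ij},\rho_*,s_X,s_Y,\Delta$ denote limits. Put $\sigma_{ij}^2=s_X^2+s_Y^2-2\rho_{ij}$. For every $\delta>0$, Theorem \ref{main} gives a partition with
\begin{equation}\label{DI}
\lim\sum_{i,j}w_iw_j\,W_1\big(\law_{ij}(D_I),\N(0,\sigma_{ij}^2)\big)\le\delta .
\end{equation}

To treat distances, assume the normalization $\tr\Sigma_X=\tr\Sigma_Y=d$. Then $|x|-\sqrt d$ has bounded moments by (\ref{quad}), and
\begin{equation}\label{expand}
|x-x'|-\sqrt{2d}=\frac{(|x|^2-d)+(|x'|^2-d)-2\sqrt d\,\xi}{|x-x'|+\sqrt{2d}}=\frac{|x|+|x'|-2\sqrt d-\xi}{\sqrt2}+o(1)
\end{equation}
in every $L^r$. With $h(z)=|x|-|y|$, this gives $D_E=(h(z)+h(z')-D_I)/\sqrt2+o(1)$. Start Theorem \ref{main} from a fine quantization of $h$, and let $h_i=\int h\,d\pi_i$. We can then ensure that $\sum_i\int_{Z_i}|h-h_i|\,d\pi\le\delta$ and
\begin{equation}\label{DE}
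\lim\sum_{i,j}w_iw_j\,W_1\Big(\law_{ij}(D_E),\ \law\frac{h_i+h_j+\sigma_{ij}G}{\sqrt2}\Big)\le\delta .
\end{equation}
By Jensen's inequality, all moments of the approximating mixtures in (\ref{DI}) and (\ref{DE}) are bounded uniformly in $\delta$. The same holds for the mixture in Theorem \ref{main}. As $\delta\to0$, these approximations therefore apply to continuous test functions of polynomial growth.

\subsection{Robust Losses: Towards Exact Values}\label{sec:values}
Given two laws on $\R^d$, let $H=|x|-|y|$ under the monotone coupling of their norms. Let $H'$ be an independent copy of $H$. Recall $\Delta$ and $\rho_*$ from (\ref{igw}).

\begin{theorem}[Values and optimal plans]\label{value}
Let $\mu,\nu\in\CK$. The losses $\Lambda:\R^2\to\R$ and $\ell:\R\to\R$ below are fixed, continuous and of polynomial growth. Each $o(1)$ tends to zero as $d\to\infty$, uniformly in $\mu,\nu$.
\begin{enumerate}[(i)]
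\item Suppose that $\Psi(\rho)=\int\Lambda\,d\N(0,\Gamma(\rho))$ is non-increasing in $\rho$ for all $s_X,s_Y$. Then
\[
\inf_{\pi\in\Pi(\mu,\nu)}\iint\Lambda(\xi,\zeta)\,d\pi\,d\pi=\Psi(\rho_*)+o(1).
\]
If $\Psi$ is always strictly decreasing, a sequence of couplings is optimal for $\Lambda$ up to $o(1)$ if and only if it is optimal for (\ref{igw}) up to $o(1)$.
\item Suppose that $\tr\Sigma_X=\tr\Sigma_Y=d$. If $\ell$ is convex, then
\[
\inf_{\pi\in\Pi(\mu,\nu)}\iint\ell(D_E)\,d\pi\,d\pi=\E\,\ell\Big(\frac{H+H'+\Delta G}{\sqrt2}\Big)+o(1).
\]
If instead $\ell$ is even and non-decreasing on $[0,\infty)$, the right side is an upper bound and $\E\,\ell(\Delta G/\sqrt2)-o(1)$ is a lower bound. The bounds agree when $|x|$ and $|y|$ have the same law.
\end{enumerate}
\end{theorem}

\begin{remark}[The three robustifications]
Part (i) gives the values $\E(|\Delta G|\wedge\tau)^p$ for Tukey's loss and $\E\,\mathcal H(\Delta G)$ for Huber's loss. Both are strictly increasing in $\Delta$. For the locally robust loss, $\Psi'(\rho)=-2\,\mathbb P(G_1<\lambda,G_2<\lambda)<0$, where $(G_1,G_2)\sim\N(0,\Gamma(\rho))$ \citep{price}. On clean data, each inner product version thus determines $\Delta$ and selects the same plans asymptotically, at any fixed threshold. Each also inherits the transport representation of the quadratic problem \citep[cf.][]{zhang},
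\[
d\,\rho_*=\max_N\Big\{2\max_{\pi\in\Pi(\mu,\nu)}\int\ip{y}{Nx}\,d\pi-|N|^2\Big\}.
\]
Part (ii) evaluates Huber's GW with Euclidean distances. It also evaluates Tukey's GW when the laws of the norms agree.
\end{remark}

Tukey's loss could in principle gain by aligning a part of the data better than the whole can be aligned. The next lemma excludes this.

\begin{lemma}[Transfer]\label{transfer}
Let $\mu,\nu\in\CK$ and fix $w>0$. Let $\alpha\le\mu/w$ and $\beta\le\nu/w$ be probability measures.
\begin{enumerate}[(i)]
\item $W_2(\alpha,\mu)+W_2(\beta,\nu)=o(\sqrt d)$.
\item Every $\gamma\in\Pi(\alpha,\beta)$ satisfies $\lim|M(\gamma)|^2/d\le\rho_*$. If $\pi_*$ is optimal in (\ref{igw}), some $\gamma\in\Pi(\alpha,\beta)$ satisfies $|M(\gamma)-M(\pi_*)|=o(\sqrt d)$.
\item For every $\gamma\in\Pi(\alpha,\beta)$, the limit law of $(\xi,\zeta)$ under $\gamma\otimes\gamma$ is $\int\N(0,\Gamma(\rho))\,d\chi(\rho)$. Here $\chi$ is a law on $[-\rho_*,\rho_*]$ with mean $\lim|M(\gamma)|^2/d$.
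\item Suppose that $\tr\Sigma_X=\tr\Sigma_Y=d$, and define $H$ from $\alpha,\beta$. Then $\gamma\in\Pi(\alpha,\beta)$ can be chosen so that the limit laws of $D_E$ and $(H+H'+\Delta G)/\sqrt2$ are arbitrarily close in $W_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} A $1$-Lipschitz function $f$ with $\int f\,d\mu=0$ satisfies $\int f\,d\alpha\le\sqrt K/w$. So $W_1(\alpha,\mu)$ is bounded. Under a $W_1$-optimal coupling $(x,\tilde x)$, H\"older's inequality gives
\[
\E|x-\tilde x|^2\le(\E|x-\tilde x|)^{2/3}(\E|x-\tilde x|^4)^{1/3}=O(d^{2/3}).
\]
The same argument applies to $\beta$.

\textit{(ii)} Start from a coupling of either $(\alpha,\beta)$ or $(\mu,\nu)$ and glue it to the couplings in (i). This produces a coupling $(x,y)$ of $(\alpha,\beta)$ and a coupling $(\tilde x,\tilde y)$ of $(\mu,\nu)$ on one space. For $|N|=1$,
\[
|\E\ip{y}{Nx}-\E\ip{\tilde y}{N\tilde x}|\le\|N^Ty\|_{L^2}\|x-\tilde x\|_{L^2}+\|y-\tilde y\|_{L^2}\|N\tilde x\|_{L^2}=o(\sqrt d).
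\]
Both claims follow.

\textit{(iii)} Apply Theorem \ref{main} to $w\gamma$. Applying (ii) to each cell gives
\begin{equation}\label{cap}
|\rho_{ij}|\le\rho_*,\qquad\text{and hence}\qquad\sigma_{ij}\ge\Delta .
\end{equation}
The limit law is thus arbitrarily close to mixtures of the stated form, and these form a compact set. The mean of $\chi$ is the limit of $\iint\xi\zeta\,d\gamma\,d\gamma$.

\textit{(iv)} Split $\alpha$ and $\beta$ into $k$ parts of equal mass according to the quantiles of the norm. Couple corresponding parts as in (ii), and let $\gamma$ be the sum of these couplings. Then $|M(\gamma)-M(\pi_*)|=o(\sqrt d)$. Every partition of bounded size therefore has $\sum\gamma(Z_i)\gamma(Z_j)\rho_{ij}\to\rho_*$. By (\ref{cap}), all $\sigma_{ij}$ equal $\Delta$. By (\ref{DE}), $D_E$ has the same limit law as $(h(z)+h(z')+\Delta G)/\sqrt2$.

The norms have bounded variance, so their quantiles of orders $1/k$ and $1-1/k$ differ by $O(\sqrt k)$. Sum the oscillations over the interior bins and use Cauchy-Schwarz on the two end bins. This gives $W_1(\law h,\law H)=O(k^{-1/2})$. Take $k$ large.
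\end{proof}

\begin{proof}[Proof of Theorem \ref{value}]
\textit{(i)} By Lemma \ref{transfer}(iii), the objective of any sequence of couplings tends to $\int\Psi\,d\chi\ge\Psi(\rho_*)$. The sequence is asymptotically optimal for (\ref{igw}) exactly when $\chi$ has mean $\rho_*$, that is, when $\chi$ is the point mass at $\rho_*$. In that case equality holds. If $\Psi$ is strictly decreasing, equality holds in no other case.

\textit{(ii)} The upper bound follows from Lemma \ref{transfer}(iv). For the lower bounds we use (\ref{DE}) and (\ref{cap}). If $\ell$ is convex, Jensen's inequality shows that replacing $\sigma_{ij}$ by $\Delta$ does not increase $\E\,\ell((h_i+h_j+\sigma_{ij}G)/\sqrt2)$. Letting $\delta\to0$, the limiting objective is at least
\[
\lim\E\,\ell\Big(\frac{h(z)+h(z')+\Delta G}{\sqrt2}\Big).
\]
The monotone coupling minimizes the mean of every convex function of $|x|-|y|$. We may therefore replace $h(z)$ by $H$, and then $h(z')$ by $H'$.

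If $\ell$ is even and non-decreasing on $[0,\infty)$, then $\E\,\ell(c+sG)\ge\E\,\ell(sG)$ for all $c$ \citep{anderson}. The right side is non-decreasing in $s$, which gives the other lower bound.
\end{proof}

\subsection{Plan Recovery}\label{sec:plans}
In this subsection $\Sigma_X=\Sigma_Y=I$, so typical points have norm close to $\sqrt d$.

\begin{theorem}[Inverse theorem]\label{inverse}
For all $K\ge1$ and $\tau,\eta>0$ there is an integer $m$ with the following property. Let $d\ge m$, and let $\mu,\nu$ be $(K,m)$-regular with isotropic reference laws. Let $D$ be $D_I$ or $D_E$. If a sub-coupling $\pi$ satisfies $\pi\otimes\pi(|D|\le\tau)\ge\eta$, then there is an orthogonal matrix $U$ with
\[
\pi\Big(|y-Ux|\le\frac{15\tau}{\eta}\sqrt d\Big)\ge\frac\eta2 .
\]
\end{theorem}

\begin{proof}
Take a partition satisfying (\ref{DI}) and (\ref{DE}). Let $S_i,S_i'$ be the second moment matrices of $x,y$ under $\pi_i$. The joint second moment matrix is positive semidefinite, so $M_i=S_i'^{1/2}R_iS_i^{1/2}$ with $\|R_i\|_{\op}\le1$. By (\ref{cov}), $|M_i-R_i|$ is bounded.

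Write $\|N\|^2=\lim|N|^2/d$ and $\sigma_i^2=1-\|R_i\|^2=1-\rho_{ii}$. Then
\begin{equation}\label{sig}
\sigma_{ij}^2=\|R_i-R_j\|^2+\sigma_i^2+\sigma_j^2 .
\end{equation}
Let $U_j$ be an orthogonal polar factor of $R_j$. Since $(1-s)^2\le1-s^2$ on $[0,1]$, we have $\|U_j-R_j\|\le\sigma_j$. Consequently
\begin{equation}\label{polar}
\lim\frac1d\int|y-U_jx|^2d\pi_i=\|U_j-R_i\|^2+\sigma_i^2\le
\begin{cases}2\sigma_{ij}^2&\text{for all }i,j,\\ 2\sigma_i^2&\text{if }i=j.\end{cases}
\end{equation}

Put $\sigma=5\tau/\eta$. Let $\varphi$ equal one on $[-\tau,\tau]$, vanish outside $[-1.1\tau,1.1\tau]$, and be linear in between. Its mean under any Gaussian of variance at least $\sigma^2/2$ is at most $2.1\tau/(\sigma\sqrt\pi)\le0.24\eta$. For small $\delta$, the pairs with $\sigma_{ij}\le\sigma$ therefore have weight at least $3\eta/4$. Since $\sum w_j\le1$, some $j$ satisfies $\sum_{i:\,\sigma_{ij}\le\sigma}w_i\ge3\eta/4$. By (\ref{polar}) and Markov's inequality,
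\[
\lim\pi\big(|y-U_jx|\le3\sigma\sqrt d\big)\ge\frac79\cdot\frac{3\eta}4>\frac\eta2 .\qedhere
\]
\end{proof}

\begin{remark}[Sharpness]
Let $\mu=\nu=\N(0,I)$. Take $y=\sqrt{1-s^2}\,x+s\tilde x$, with $\tilde x$ an independent copy of $x$ and $\tau\le s\le1$. Both distortions tend to $\N(0,2s^2)$, so $\eta$ is of order $\tau/s$. For every $U$, we have $|y-Ux|\ge s\sqrt d/2$ with probability $1-o(1)$. The error $\tau/\eta$ is thus optimal up to a constant.

Next, split $\mu$ into $k$ radial shells of equal mass and apply a different cyclic shift of the coordinates on each. A fraction $\eta=1/k$ of the pairs has no distortion, yet no $U$ has error below $\sqrt d/2$ on mass more than $\eta+o(1)$. So the mass is also optimal up to a constant.

Finally, isotropy alone does not suffice. Under the uniform law on $\{\pm\sqrt d\,e_i\}$, even the independent coupling preserves almost all distances.
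\end{remark}

We turn to Huber's contamination model. Let $\mu'=(1-\epsilon)\mu+\epsilon\mu_c$, where $\mu_c$ is an arbitrary law on $\R^d$. The \emph{inlying part} of $\pi\in\Pi(\mu',\nu)$ is $\pi^{\rm in}=(1-\epsilon)\frac{d\mu}{d\mu'}(x)\,\pi$. It is a sub-coupling of $\mu,\nu$ of mass $1-\epsilon$. Below, the cell notation refers to $\pi^{\rm in}$.

\begin{definition}[Aligned mass]
The plan $\pi$ \emph{aligns mass $w$ at accuracy $s$ with $N$ maps} if there are disjoint sets $Z_1,\dots,Z_N$ of total $\pi^{\rm in}$-mass at least $w$, and orthogonal matrices $U_1,\dots,U_N$, such that for every $i$,
\[
\int|y-U_ix|^2\,d\pi^{\rm in}_i\le s^2d\qquad\text{and}\qquad W_2\big((U_i)_\#\mu,\nu\big)\le s\sqrt d .
\]
\end{definition}

The second condition says that each map aligns the entire clean laws. It cannot hold with $s<\Delta/\sqrt2$. Indeed, it implies $\sqrt{\rho_*}\ge1-s^2/2$, and hence $\Delta^2=2(1-\rho_*)\le2s^2$.

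\begin{theorem}[Recovery under contamination]\label{contam}
For all $K,p,t\ge1$ and $\tau>0$ there is an integer $m$ with the following property. Let $d\ge m$, let $\mu,\nu\in\CK$ be isotropic, and let $\epsilon\in[0,1)$ and $\mu_c$ be arbitrary. Let $\pi$ minimize $\iint\mathcal T_p(D)\,d\pi\,d\pi$ over $\Pi(\mu',\nu)$.
\begin{enumerate}[(i)]
\item Let $D=D_I$, and suppose that the one-dimensional marginals of $\mu$ have densities at most $K$. Then $\pi$ aligns mass $1-\epsilon-30/t$ at accuracy $t(\Delta+\tau)$ with at most $m$ maps.
\item Let $D=D_E$, and suppose that $\nu$ is an orthogonal image of $\mu$. Then $\pi$ aligns mass
\[
\max\big\{1-2\epsilon,\ \tfrac12(1-\epsilon)^2\big\}-3/\sqrt t
\]
at accuracy $t\tau$ with at most $m$ maps.
\end{enumerate}
\end{theorem}

The density condition holds for every isotropic log-concave law \citep{lv}. The objective does not use $\epsilon$, and the accuracy does not depend on it.

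Put $g=1-\mathcal T_p/\tau^p$ and $J(\gamma,\gamma')=\iint g(D)\,d\gamma\,d\gamma'$. The function $g$ is Lipschitz, takes values in $[0,1]$, and vanishes outside $[-\tau,\tau]$. An optimal plan maximizes $J(\pi,\pi)$. The next lemma says that a poorly aligned cell earns little against any partner, including adversarial outliers. It is proved in Appendix \ref{app}.

\begin{lemma}[Poorly aligned cells]\label{outlier}
In either setting of Theorem \ref{contam}, fix $\sigma,\delta>0$. There is a partition of bounded size with the following property. If $\pi^{\rm bad}$ is the restriction of $\pi^{\rm in}$ to the cells with $\sigma_i>\sigma$, and $w$ is its limiting mass, then
\[
\lim J(\pi^{\rm bad},\pi)\le1.2\,\tau w/\sigma+\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{contam}]
Apply Lemma \ref{outlier} with $\sigma=t(\Delta+\tau)/2$, noting that $\Delta=0$ in (ii). By (\ref{polar}) and Lemma \ref{transfer}(i), the cells with $\sigma_i\le\sigma$ are aligned at accuracy $\sqrt2\,\sigma+o(1)<t(\Delta+\tau)$. It remains to bound their mass $w_0=1-\epsilon-w$ from below. Here $\epsilon$ also denotes its limit.

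Let $\gamma$ have the same marginals as $\pi^{\rm bad}$. Then $\pi-\pi^{\rm bad}+\gamma$ is feasible. Optimality and $g\ge0$ give $J(\gamma,\gamma)\le2J(\pi^{\rm bad},\pi)$, so
\begin{equation}\label{exchange}
\lim J(\gamma,\gamma)\le2.4\,\tau w/\sigma+2\delta .
\end{equation}

\textit{(i)} Suppose $w>0$. By Lemma \ref{transfer}(ii) and (iii), $\gamma$ can be chosen with $\lim J(\gamma,\gamma)=w^2\,\E g(\Delta G)$. Since $g\ge1/2$ on $[-\tau/2,\tau/2]$,
\[
\E g(\Delta G)\ge\frac12\,\mathbb P\Big(|G|\le\frac{\tau}{2(\Delta+\tau)}\Big)\ge\frac{\tau}{6(\Delta+\tau)} .
\]
Thus (\ref{exchange}) gives $w^2\le28.8\,w/t+12\delta(\Delta+\tau)/\tau$. For small $\delta$ we obtain $w<30/t$.

\textit{(ii)} Choose $\delta$ so that the right side of (\ref{exchange}) is at most $5/t$. Matching all inliers by an isometry shows that $J(\pi,\pi)\ge(1-\epsilon)^2$. On the other hand, $\lim J(\pi,\pi)\le(w_0+\epsilon)^2+5/t$. Hence $w_0\ge1-2\epsilon-\sqrt{5/t}$.

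For the second bound, let $Q$ be the common law of the norm under $\mu$ and $\nu$. The images of $\pi^{\rm in}$ under $|x|$ and $|y|$ are $(1-\epsilon)Q$ and some $Q'\le Q$. Both dominate $(1-\epsilon)Q'$, which has mass $(1-\epsilon)^2$. The two marginals of $\pi^{\rm bad}$ therefore have parts with the same law of the norm and limiting mass $v\ge(1-\epsilon)^2-2w_0$.

If $v>0$, couple these parts by Lemma \ref{transfer}(iv), where now $H=\Delta=0$, and couple the remainders arbitrarily. This makes $\lim J(\gamma,\gamma)$ at least $v^2$ minus an arbitrarily small error. So $v^2\le5/t$, and $w_0\ge\frac12(1-\epsilon)^2-\frac12\sqrt{5/t}$.
\end{proof}

\section{Discussion}
In high dimensions, the law of the inner product distortion under any coupling is determined, to any fixed accuracy, by finitely many masses and cross-moment matrices. For distances one also needs the norms. This makes it possible to analyze losses with no algebraic structure. On clean data, the robust inner product objectives measure the same quantity as the quadratic one and select the same plans. Under contamination, Tukey's plan keeps aligning inliers even when they are a minority.

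The results have limits. The compactness argument gives no useful convergence rate, and no explicit exponent for the sample size. Theorems \ref{main} and \ref{inverse} cover sample clouds, but Theorems \ref{value} and \ref{contam} concern population laws, because Lemma \ref{transfer} uses the full Poincar\'e inequality. That inequality excludes well separated clusters. Section \ref{sec:plans} assumes isotropy, and Theorem \ref{contam} allows contamination in only one domain. We do not address the computation of globally optimal plans.

\appendix
\section{Technical details and proofs}\label{app}

\subsection*{Proof of Lemma \ref{moments}}
We first work under $\bar\mu$ and write $\|\cdot\|_r$ for its $L^r$ norm.

\textit{(i)} The Poincar\'e inequality, applied coordinatewise, gives $\|F\|_2^2\le|\E F|^2+K\|\nabla F\|_2^2$. Applied to $|F|^r$ and followed by H\"older's inequality, it gives
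\[
\|F\|_{2r}^{2r}\le\|F\|_r^{2r}+Kr^2\|F\|_{2r}^{2r-2}\|\nabla F\|_{2r}^2 .
\]
Hence $\|F\|_{2r}^2\le\|F\|_r^2+Kr^2\|\nabla F\|_{2r}^2$. Since $[\nabla F]\le[F]$, induction on the degree and on $r=2,4,8,\dots$ gives $\|F\|_r\le C[F]$. The product bound follows from the Leibniz rule and Cauchy-Schwarz.

\textit{(ii)} For a matrix-valued polynomial, put $\mathsf S(F)=(\E|FF^T|^2)^{1/2}=(\E|F^TF|^2)^{1/2}$. Let $F_{\rm row}$ and $F_{\rm col}$ be the block row and block column with blocks $\partial_1F,\dots,\partial_dF$. Suppose $\E F=0$.

Applying the Poincar\'e inequality to $F^Tu$ for each vector $u$ gives $\E FF^T\preceq K\,\E F_{\rm row}F_{\rm row}^T$. Therefore $|\E FF^T|\le K\,\mathsf S(F_{\rm row})$. Also,
\[
\sum_i|\partial_i(FF^T)|^2\le4\sum_i|(\partial_iF)F^T|^2=4\ip{F^TF}{F_{\rm col}^TF_{\rm col}} .
\]
The Poincar\'e inequality for $FF^T$ now yields $\mathsf S(F)^2\le K^2\mathsf S(F_{\rm row})^2+4K\,\mathsf S(F)\,\mathsf S(F_{\rm col})$. It follows that
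\[
\mathsf S(F)\le K\,\mathsf S(F_{\rm row})+4K\,\mathsf S(F_{\rm col}).
\]
All derivatives of $TA_p$ of order below $p$ have mean zero, so we can iterate this inequality $p$ times. The matrices reached at the end are $p!$ times flattenings of $T$. Each flattening $N$ satisfies $|NN^T|\le\|N\|_{\op}|N|\le\beta$. Hence
\[
\E\|TA_p\|_{\op}^4\le\mathsf S(TA_p)^2\le\big((5K)^p\,p!\,\beta\big)^2 .
\]

It remains to pass from $\bar\mu$ to $\mu$. Taylor's formula gives
\[
\E\nabla^jF(X)=\sum_{i\ge0}\nabla^{j+i}F(0)\big[\E X^{\otimes i}\big]/i!\,,
\]
and $|\E X^{\otimes i}|\le Cd^{i/2}$. Downward induction on $j$ shows that $|\nabla^jF(0)|\le Cd^{p/2}[F]$. There are at most $(d+1)^p$ monomials, so the norms of the coefficients of $F$ sum to at most $Cd^{2p}[F]$. For even $r$, the integrals of $|F|^r$ under $\mu$ and $\bar\mu$ thus differ by at most $Cd^{2pr-m}[F]^r$. Those of $|FF^T|^2$ differ by at most $Cd^{8p-m}[F]^4$. Both claims follow for large $m$. \qed

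\subsection*{Proof of Lemma \ref{regress}}
Consider bounded sequences of elements of $L^2(\pi;\R^d)$, with inner product $\lim\int\ip{f}{f'}\,d\pi$. Their quotient by the null sequences is a Hilbert space, the ultraproduct. Write $\|\cdot\|$ for its norm.

The sequences $L(z)x/\sqrt d$, where $L$ has boundedly many values and bounded operator norm, form a linear subspace $\mathcal V$. Let $e$ be the component of $y/\sqrt d$ orthogonal to the closure of $\mathcal V$. Then $e$ is a norm limit of residuals $r=(y-L(z)x)/\sqrt d$.

Let $P$ be a sequence of orthogonal projections of rank at most $\kappa d$. For each fixed residual, (\ref{quad}) gives $\|Pr\|\le C_L\sqrt\kappa$. Consequently
\[
\phi(\kappa):=\sup_P\|Pe\|\to0\qquad\text{as }\kappa\to0 .
\]
Taking $P$ of rank one shows that $\int|\ip{e}{u}|\,d\pi\to0$ for every sequence of unit vectors $u$.

Next, take a sequence of matrices with $|N|\le1$. Let $P$ project onto the left singular vectors of $N$ whose singular values exceed $(\kappa d)^{-1/2}$. Its rank is at most $\kappa d$, so
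\[
\lim\int|\ip{e}{PNx}|\,d\pi\le C\phi(\kappa).
\]
The matrix $N'=(I-P)N$ satisfies $\|\sqrt d\,N'\|_{\op}\le\kappa^{-1/2}$. Thus $\mathrm{sign}(\ip{e}{N'x})\,N'x$ belongs to $\mathcal V$, and orthogonality gives $\int|\ip{e}{N'x}|\,d\pi\to0$. Letting $\kappa\to0$, we obtain
\[
\sup_{|u|+|N|\le1}\int|\ip{e}{u+Nx}|\,d\pi\to0 .
\]

Hence $b=e\,\mathbf 1\{|e|\le R\}$ is bounded and unpredictable from $x$. Moreover, $\lim\int|e-b|\,d\pi\le\|e\|^2/R$. Choose $R$ so that this is at most $\delta'/2$, and choose $L$ with $\|r-e\|\le\delta'/2$. \qed

\subsection*{Proof of Lemma \ref{outlier}}
Since $\int g\le2\tau$, the bound on the Gaussian density gives
\begin{equation}\label{smallball}
\sup_c\E\,g(c+sG)\le1.2\,\tau/\sigma\qquad\text{whenever }|s|\ge0.95\,\sigma/\sqrt2 .
\end{equation}
Apply the construction in the proof of Theorem \ref{main} to $\pi^{\rm in}$, starting from a fine quantization of $h$. Take $\delta'\le\sigma/20$ small, and keep the functions $L,r,b$.

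By (\ref{sig}), $\sigma_{ij}\ge\sigma_i$. So (\ref{DI}), (\ref{DE}) and (\ref{smallball}) give
\[
\lim J(\pi^{\rm bad},\pi^{\rm in})\le1.2\,\tau w(1-\epsilon)/\sigma+\delta/2 .
\]
We must prove the same bound for $\pi^{\rm out}=\pi-\pi^{\rm in}$, with $\epsilon$ in place of $1-\epsilon$. Below, $z$ is drawn from $\pi^{\rm bad}$ and $z'$ from $\pi^{\rm out}$. The second marginal of $\pi^{\rm out}$ is at most $\nu$, so we may assume $|x|,|y|,|y'|\le2\sqrt{Kd}$.

\emph{Step 1 (Distant outliers).} Consider outliers with $|x'|>R\sqrt d$. For large $R$, the triangle inequality gives $g(D_E)=0$. For $D_I$, the set $\{|\zeta|>\sqrt R\}$ has mass at most $C/R$. Given $x'$, the density assumption yields
\[
\mu\big(|\xi|\le\sqrt R+\tau\big)\le2K(\sqrt R+\tau)/R .
\]
At an arbitrarily small cost we may thus assume that $|x'|/\sqrt d$ is bounded. Then $D_I$ is tight.

\emph{Step 2 (Reduction to inner products).} On $\{|D_E|\le\tau\}$, the quantity $|x-x'|-\sqrt{2d}$ is tight, because $|y-y'|-\sqrt{2d}$ is. Use the first equality of (\ref{expand}) for $x,x'$ and the second for $y,y'$. On this event, in measure,
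\[
D_E=\frac{h(z)+c(z')-D_I}{\sqrt2}+o(1),\qquad c(z')=\frac{|x'|^2-d}{2\sqrt d}-\big(|y'|-\sqrt d\big).
\]
Since $h-D_I$ is tight, outliers with large $|c(z')|$ can also be discarded at a small cost. For either distortion, it therefore suffices to bound the integral of
\[
g\big(u(z)+u'(z')+\kappa D_I\big),
\]
where $u,u'$ are tight and $\kappa\in\{1,-1/\sqrt2\}$.

\emph{Step 3 (Removing a part of low rank).} Fix a cell with $\sigma_i>\sigma$. On it,
\[
D_I=\ip{x}{a'}-\ip{r}{y'},\qquad a'=(x'-L^Ty')/\sqrt d .
\]
The vector $a'$ is bounded but need not be diffuse. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int a'a'^Td\pi^{\rm out}$, and let $P_k$ project onto the first $k$ eigenvectors. The eigenvalues have bounded sum. Choose $k_n\to\infty$ so slowly that $\lim\sum_{j\le k_n}\lambda_j=\sum_j\lim\lambda_j$.

Then $a''=(I-P_{k_n})a'$ is bounded. It is diffuse because $\lambda_{k_n+1}\le C/k_n$. Furthermore,
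\[
\lim\int|a'-P_ka'-a''|^2\,d\pi^{\rm out}=\sum_{j>k}\lim\lambda_j ,
\]
which is arbitrarily small for a large fixed $k$. By (\ref{quad}), we may replace $a'$ by $P_ka'+a''$.

The function $u+u'+\kappa\ip{x}{P_ka'}$ depends continuously on $k+1$ tight functions of $z$ and $k+1$ tight functions of $z'$. Up to an arbitrarily small error in measure, it is therefore constant on each of boundedly many rectangles.

\emph{Step 4 (Gaussian smoothing).} Replace $r$ by $b$, apply Lemma \ref{decouple} with $a''$ on each rectangle, and then restore $r$. Summed over all cells and rectangles, the two replacements cost at most $C(K,p,\tau)\,\delta'$. The integrand becomes
\[
\E\,g\big(c+\kappa\ip{X}{a''}-\kappa\ip{r}{Y}\big),
\]
with $c$ constant on each rectangle. By Lemma \ref{proj} and the independence of $X$ and $Y$, we may replace $\ip{r}{Y}$ by $|r|G$.

Finally, (\ref{cov}) gives
\[
\int|r|^2\,d\pi^{\rm in}_i=1-\frac{2\ip{L}{M_i}}{d}+\frac{|L|^2}{d}+o(1)\ge\sigma_i^2-o(1).
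\]
Since $|r|$ oscillates by at most $\delta'\le\sigma/20$ on the cell, we have $|r|\ge0.95\,\sigma$ there. So (\ref{smallball}) applies. Summing over the cells gives $1.2\,\tau w\epsilon/\sigma$ plus errors. We first choose $\delta'$ small, and then the parameters in Steps 1--3, so that these errors total less than $\delta/2$. \qed

\end{document}
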